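\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathrm{II}}
\newcommand{\tp}{^\top}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Jac}{Jac}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\newtheorem{rmk}[theo]{Remark}
\numberwithin{equation}{section}

\title{A Sharp Feasibility Threshold and a Globally Convergent Alternating Projection Method for Nonconvex Sets with Small Mean Curvature}
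\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a point in the intersection of a nonconvex $d$-dimensional subset $\X$ of the unit sphere with a random subspace of codimension $p$. The intersection is almost surely empty when $p>d$. We prove that this dimension count is nearly exact for every set of small mean curvature. If the mean curvature is at most $h$, the intersection is nonempty with high probability once $p\le d-C(\log^3d+h\sqrt{\log d})$, where $C$ is an absolute constant. Low-rank varieties, orthogonal groups, Stiefel manifolds and rank-one tensors all have $h=0$. Under additional regularity bounds, we prove that a damped form of the alternating projection method of Xiao, Wang, Tang and Toh finds a feasible point from a random start whenever $p\le(1-\varepsilon)d$. It takes polynomially many steps and then converges quadratically.
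\end{abstract}

\section{Introduction}

This paper studies the feasibility problem
\begin{equation}\label{Prob}
\text{Find } x\in\K:=\X\cap\M,\qquad \M:=\{x\in\R^n:Ax=0\},
\end{equation}
where $\X$ is a compact subset of the unit sphere of $\R^n$. The following assumption is in force throughout.

\begin{assumpt}\label{Assumption}
\begin{enumerate}
\item The matrix $A\in\R^{p\times n}$ has independent standard Gaussian entries.
\item There is a closed, possibly empty, set $\mathcal S\subset\X$ such that $\X\setminus\mathcal S$ is a nonempty smooth submanifold without boundary, of dimension $d\ge2$ and finite volume. The set $\mathcal S$ has zero $d$-dimensional Hausdorff measure, and its $t$-neighborhood in $\X$ has volume $o(t)$ as $t\downarrow0$.
\item The mean curvature vector of $\X\setminus\mathcal S$ in the sphere, that is, the trace of its second fundamental form, has norm at most $h$.
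\end{enumerate}
\end{assumpt}

Every compact smooth submanifold without boundary satisfies conditions (2) and (3) for some $h$. The conditions on $\mathcal S$ hold when $\X$ and $\mathcal S$ are semialgebraic and $\dim\mathcal S\le d-2$. Indeed, $\mathcal S$ is then covered by $O(t^{2-d})$ balls of radius $t$, and each ball of radius $2t$ contains volume $O(t^d)$ of $\X$ \cite{YC}. When $h=0$, the set $\X$ is called \emph{minimal}.

Problem \eqref{Prob} also covers affine constraints on the cone $\{tx:t\in\R,\ x\in\X\}$. Given $p+1$ Gaussian equations with a fixed nonzero right-hand side, rotate the equations so that the first $p$ are homogeneous. A solution of these $p$ equations can almost surely be rescaled to satisfy the last one. Thus \eqref{Prob} includes the search for a low-rank matrix in a random affine space, which is a test problem in \cite{XWTT}.

The general theory of alternating projections for nonconvex sets is local. The classical method converges linearly near a transversal intersection point \cite{LLM,DIL}. Newton-type variants converge quadratically on manifolds \cite{SS,ZC}, and Xiao, Wang, Tang and Toh \cite{XWTT} obtain this rate on possibly non-regular sets by means of projective mappings. These rates presuppose a feasible point and an initial point close to it. The globalization in \cite{XWTT} guarantees only stationarity, unless nondegeneracy holds on all of $\X$. Yet the low-rank experiments there succeed from random initial points.

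For convex cones, feasibility has a sharp threshold at the statistical dimension \cite{ALMT}. For nonconvex sets, Gordon's theorem \cite{Gordon} gives only a condition for infeasibility. Crofton's formula gives the expected volume of $\K$, which does not determine whether $\K$ is typically empty. Sharp results are available for rotation-invariant random polynomial systems \cite{Subag,MS}, and they use the explicit covariance of that model. We therefore ask:
\begin{quote}
Which nonconvex sets remain feasible under almost as many random constraints as their dimension, and can an alternating projection method find a feasible point without a warm start?
\end{quote}

\subsection{Motivation}

Let $P(x)$ be the orthogonal projector onto the tangent space of $\X$ at $x$. On a smooth $\X$, it is a projective mapping in the sense of \cite{XWTT}, and their scheme reads
\begin{equation}\label{Eq_Scheme}
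x_+\in\Pi_\X\big(x-w(x;\eta)\big),\qquad w(x;\eta):=P(x)A\tp\big(AP(x)A\tp+\eta I\big)^{-1}Ax,
\end{equation}
with, for example, $\eta=\norm{Ax}$. The local theory uses the fact that a step along $P(x)$ leaves $\X$ only to second order. The mean curvature is the sum of these second-order errors over an orthonormal basis. We use its smallness in two ways.

First, when the errors nearly cancel, the volume of $\X$ cannot concentrate near a low-dimensional subspace. This makes the second moment method applicable, but that method alone does not give a probability close to one, even for a linear subspace. We instead add the constraints one at a time and control the Gram determinant of many independent approximate solutions. This gives a bound on a \emph{negative} moment of the mass of approximate solutions.

Second, for one particular schedule of the parameter $\eta$, short steps along $-w(x;\eta)$ nearly transport the densities proportional to $e^{-\beta\norm{Ax}^2/2}$ into one another. The iterates then resemble typical points of these densities, and at such points $AP(x)A\tp$ is well conditioned. No nondegeneracy is needed on the rest of $\X$.

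\subsection{Contribution}

Write $k=d-p$. Theorem \ref{Theo_Threshold} shows that there are absolute constants $C,c>0$ such that
\[
k\ge C\big(\log^3d+h\sqrt{\log d}\big)\quad\Longrightarrow\quad
\PP(\K=\emptyset)\le\exp\Big(-c\min\Big\{\sqrt{\tfrac{k}{\log d}},\tfrac{k^2}{h^2}\Big\}\Big).
\]
The bound does not involve the ambient dimension, the volume, the algebraic degree or any other curvature of $\X$. In particular, every minimal set has its feasibility threshold at its dimension, with a transition window of width $O(\log^3d)$. The threshold is $(1-o(1))d$ whenever $h=o(d/\sqrt{\log d})$, and this can fail when $h$ is of order $d$.

Theorem \ref{Theo_Global} gives an algorithm. Suppose that $p\le(1-\varepsilon)d$, that $h/d$ is small, and that $\X$ satisfies the regularity bounds of Definition \ref{Def_Regular} outside a set of small measure. Then a damped form of \eqref{Eq_Scheme}, started at random, enters its region of quadratic convergence after polynomially many steps with high probability.

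The closest earlier results concern random homogeneous polynomials in $N$ variables. Subag \cite{Subag} proves that $N-1$ such equations have a real solution with high probability. Montanari and Subag \cite{MS} solve $N-O(\sqrt{N\log N})$ equations of moderate degree in polynomial time by Hessian descent. For a common degree, this is the case of \eqref{Prob} in which $\X$ is a Veronese manifold, and for that family their results are sharper than ours. To our knowledge, no comparable result was known for a general class of nonconvex sets.

Several ingredients have classical origins. Lemma \ref{Le_Dist} is a relative of the monotonicity and comparison theorems for minimal submanifolds \cite{Simon,CLY}. Adding one constraint at a time is the cavity method used for the perceptron \cite{Talagrand}. Controlling a trajectory through a nearly invariant measure follows Cruzeiro \cite{Cruzeiro} and Bourgain \cite{Bourgain}.

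\subsection{Organization}

Section 2 fixes notation and collects standard facts. Section 3 proves the feasibility threshold, and Section 4 proves global convergence. Section 5 verifies the assumptions for concrete sets. Section 6 concludes.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean or operator norm, $\norm\cdot_F$ for the Frobenius norm, and $\Pi_\X$ for the metric projection onto $\X$. The volume measure of $\X$, normalized to total mass one, is $\mu$.

For $x\in\X\setminus\mathcal S$, let $e_1,\dots,e_d$ be an orthonormal tangent basis. Let $\II$ be the second fundamental form of $\X$ in the sphere. Its values are orthogonal to $x$ and to the tangent space. Put
\[
\II[M]:=\sum_{a,b}M_{ab}\II(e_a,e_b),\qquad H:=\II[I],\qquad \norm{\II}_F^2:=\sum_{a,b}\norm{\II(e_a,e_b)}^2 .
\]
The second fundamental form in $\R^n$ is $B(e,e')=\II(e,e')-\ip{e,e'}x$, and the derivative of $P$ along $e_a$ is
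\begin{equation}\label{Eq_dP}
\partial_aP=\sum_b\big(B(e_a,e_b)e_b\tp+e_bB(e_a,e_b)\tp\big).
\end{equation}
For every function $f$ that is smooth near the sphere,
\begin{equation}\label{Eq_Variation}
\int\Big(\tr\big(P(x)\nabla^2f(x)\big)+\ip{H(x),\nabla f(x)}-d\,\ip{x,\nabla f(x)}\Big)\,\mathrm d\mu(x)=0.
\end{equation}
Indeed, the integrand is the Laplace--Beltrami operator applied to $f$, and it is bounded. Integrate it against a $1/t$-Lipschitz cutoff that vanishes within distance $t$ of $\mathcal S$ and equals one beyond distance $2t$. Integration by parts and Assumption \ref{Assumption}(2) show that the result tends to zero as $t\downarrow0$.

For $\beta>0$, define
\[
\varphi_\beta(t):=\sqrt{1+\beta}\,e^{-\beta t^2/2},\qquad \rho_\beta(y):=\prod_{j=1}^p\varphi_\beta(y_j).
\]
Let $a$ be a standard Gaussian vector, and let $x_1,\dots,x_m$ be unit vectors with Gram matrix $\Gamma$. A Gaussian integral gives
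\begin{equation}\label{Eq_Replica}
\E\prod_{l=1}^m\varphi_\beta(\ip{a,x_l})=\det(\Gamma^\beta)^{-1/2}\le\det(\Gamma)^{-1/2},\qquad \Gamma^\beta:=I+\tfrac{\beta}{1+\beta}(\Gamma-I).
\end{equation}
The inequality follows from the concavity of $\log\det$ and from $\det\Gamma\le1$. By the inequalities of Fischer and Hadamard, every principal minor of $\Gamma$ is at least $\det\Gamma$.

Section 4 uses three standard concentration facts \cite{DS,Meckes}.
\begin{enumerate}
\item[(C1)] An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\ell\sqrt{2u}$ with probability at most $2e^{-u}$.
\item[(C2)] For a standard Gaussian $J\in\R^{p\times d}$ with $p\le d$, each of the events $\sigma_{\min}(J)<\sqrt d-\sqrt p-t$ and $\norm J>\sqrt d+\sqrt p+t$ has probability at most $e^{-t^2/2}$.
\item[(C3)] Let $O$ be uniform on $\mathrm{SO}(d)$, and let the coordinates $F_i$ of a vector-valued map $F$ be $\ell_i$-Lipschitz for the Frobenius norm. Then $\norm{F(O)-\E F(O)}\le C\big(u\sum_i\ell_i^2/d\big)^{1/2}$ with probability at least $1-2e^{-u}$, where $C$ is absolute.
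\end{enumerate}
The vector form (C3) follows from the scalar form by applying the triangle inequality for the subexponential norm to $\sum_i(F_i-\E F_i)^2$.

\section{Feasibility analysis}

Section 3.1 proves a geometric estimate and an estimate for a single random constraint. Section 3.2 combines them.

\subsection{Basic estimates}

The first lemma bounds the mass of $\X$ near a subspace. It is the only place in the existence proof where the mean curvature is used.

\begin{lem}\label{Le_Dist}
Suppose Assumption \ref{Assumption} holds. Let $V\subset\R^n$ be a subspace of dimension at most $m$. Let $g\in[2,d]$ satisfy $2m/g+h^2/g^2\le1/2$. Then
\[
\int\dist(x,V)^{-(d-g)}\,\mathrm d\mu(x)\le\exp\big(4m\log d+2h^2/g\big).
\]
\end{lem}

\begin{proof}
Let $P_V$ be the orthogonal projector onto $V$ and put $u=\norm{P_Vx}^2$, so that $\dist(x,V)^2=1-u$ on $\X$. Fix $t\in(0,1)$ and define $I_\gamma=\int(1-tu)^{-\gamma/2}\,\mathrm d\mu$.

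For $0<\gamma\le d-g$, apply \eqref{Eq_Variation} to $f=\psi(u)/2$, where $\psi'(u)=(1-tu)^{-\gamma/2}$. This gives
\[
0=\int\Big[\psi'(u)\big(\tr(PP_V)+\ip{H,P_Vx}-d\cdot u\big)+2\psi''(u)\norm{PP_Vx}^2\Big]\mathrm d\mu .
\]
Since $P(x)\preceq I-xx\tp$, we have $\norm{PP_Vx}^2\le u(1-u)$. Since $t(1-u)\le1-tu$, the last term in the integrand is at most $\gamma u\psi'(u)$. Moreover, $\tr(PP_V)\le m$ and
\[
\ip{H,P_Vx}\le h\sqrt u\le\frac{(d-\gamma)u}{2}+\frac{h^2}{2(d-\gamma)}.
\]
It follows that
\[
\int u\,\psi'(u)\,\mathrm d\mu\le b_\gamma I_\gamma,\qquad b_\gamma:=\frac{2m}{d-\gamma}+\frac{h^2}{(d-\gamma)^2}\le\frac12 .
\]
Hence $I_{\gamma-2}=\int(1-tu)\psi'(u)\,\mathrm d\mu\ge(1-b_\gamma)I_\gamma$, and so $I_\gamma\le e^{2b_\gamma}I_{\gamma-2}$.

Iterate from $\gamma=d-g$ until the index is nonpositive, at which point $I_\gamma\le1$. We obtain
\[
\log I_{d-g}\le\sum_{l\ge0,\ g+2l<d}\Big(\frac{4m}{g+2l}+\frac{2h^2}{(g+2l)^2}\Big)\le4m\log d+\frac{2h^2}{g}.
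\]
Monotone convergence as $t\uparrow1$ proves the claim.
\end{proof}

For a probability measure $\nu$ on the sphere, let $\E_\nu$ denote the average over $m$ independent points $x_1,\dots,x_m$ with law $\nu$. Let $\Gamma$ be their Gram matrix and put $D:=-\log\det\Gamma\ge0$. The next lemma shows that, if $D$ is small, one more constraint barely changes the weighted mass of $\nu$. The factor $m^{-2}$ in the variance is what closes the induction in Section 3.2.

\begin{lem}\label{Le_OneRow}
Let $m\ge2$ be even. Suppose that $\E_\nu e^{sD}\le e^T$, where $m\le T\le s/4$, and put $\theta=T/s$. Let $a$ be a standard Gaussian vector and let $W=\int\varphi_\beta(\ip{a,x})\,\mathrm d\nu(x)$. Then, for every $\beta>0$,
\[
\E W=1,\qquad \E(W-1)^2\le\frac{44\,\theta}{m^2},\qquad \PP(W<1/2)\le(4000\,\theta)^{m/2}.
\]
\end{lem}

\begin{proof}
The mean is given by \eqref{Eq_Replica} for one point. By Jensen's inequality,
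\begin{equation}\label{Eq_Jensen}
\E_\nu e^{tD/\theta}\le e^t\qquad\text{for }0\le t\le T.
\end{equation}
Put $f=\norm{\Gamma-I}_F$. Since $\tr\Gamma=m$, the eigenvalues $\lambda_l$ of $\Gamma$ satisfy
\[
D=\sum_l(\lambda_l-1-\log\lambda_l)\ge\sum_l\frac{(\lambda_l-1)^2}{2(1+|\lambda_l-1|)}\ge\frac{f^2}{2(1+f)}.
\]
Thus $f^2\le2D+2D^2+f^2/2$, which gives
\begin{equation}\label{Eq_fD}
f^2\le4De^D.
\end{equation}

By \eqref{Eq_Replica} for two points and the bound $1-\Gamma_{12}^2\ge e^{-D}$,
\[
\E(W-1)^2\le\E_\nu\big[(1-\Gamma_{12}^2)^{-1/2}-1\big]\le\E_\nu\big[\Gamma_{12}^2e^{D/2}\big]=\frac{\E_\nu[f^2e^{D/2}]}{m(m-1)}.
\]
We have $D\le2\theta e^{D/(2\theta)}$ and $\theta\le1/4$, so \eqref{Eq_fD} gives $f^2e^{D/2}\le8\theta e^{D/\theta}$. The variance bound follows from \eqref{Eq_Jensen} with $t=1$.

For the lower tail, expand the $m$-th power and use \eqref{Eq_Replica}:
\[
\E(W-1)^m=\E_\nu F(\Gamma^\beta),\qquad F(\Gamma):=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\det(\Gamma_S)^{-1/2}.
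\]
Here $\Gamma_S$ is a principal submatrix and the empty determinant is one. Regard $F(I+E)$ as an analytic function of a complex symmetric matrix $E$ with zero diagonal. If $\norm E_F\le1/2$, then $|\log\det(I+E_S)|\le\sum_{l\ge2}\norm E_F^l/l\le1/4$. Hence $|F(I+E)|\le2^{m+1}$ on this ball.

Fix an index $l$. If row and column $l$ of $E$ vanish, the terms $S$ and $S\cup\{l\}$ cancel in pairs, so $F(I+E)=0$. Also, $F(I+E)$ is unchanged when row and column $l$ change sign. Every monomial in its Taylor series therefore contains each index a positive even number of times, and so has degree at least $m$. The Schwarz lemma gives
\[
|F(I+E)|\le2(4\norm E_F)^m\qquad\text{for }\norm E_F\le1/2.
\]
This applies to $E=\Gamma^\beta-I$ when $f\le1/2$. When $f>1/2$, we use $|F(\Gamma^\beta)|\le2^me^{D/2}$. In both cases,
\[
|F(\Gamma^\beta)|\le2(4f)^me^{D/2}\le2(64D)^{m/2}e^{(m+1)D/2}\le2(64\theta)^{m/2}e^{mD/\theta},
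\]
where the last step uses $D\le\theta e^{D/\theta}$ and $\theta\le1/4$. By \eqref{Eq_Jensen} with $t=m$,
\[
\E(W-1)^m\le2(64e^2\theta)^{m/2}\le(1000\,\theta)^{m/2}.
\]
Markov's inequality gives the stated tail bound.
\end{proof}

\subsection{The feasibility threshold}

We can now prove the first main result. When $h=0$, the ratio $k^2/h^2$ is read as $+\infty$.

\begin{theo}\label{Theo_Threshold}
There are absolute constants $C,c>0$ such that the following statements hold under Assumption \ref{Assumption}.
\begin{enumerate}
\item If $p>d$, then $\K=\emptyset$ almost surely.
\item If $k:=d-p\ge C(\log^3d+h\sqrt{\log d})$, then
\[
\PP(\K=\emptyset)\le\exp\Big(-c\min\Big\{\sqrt{\frac{k}{\log d}},\ \frac{k^2}{h^2}\Big\}\Big).
\]
\end{enumerate}
\end{theo}

\begin{proof}
A ball of radius $t$ centered on the sphere meets $\M$ with probability $O(t^p)$, with a constant depending on $n$. If $p>d$, then $\X$ has zero $p$-dimensional Hausdorff measure. Covering $\X$ by small balls proves (1).

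For (2), set $c_0=10^{-7}$. Let $m$ be the largest even integer not exceeding $c_0\min\{\sqrt{k/\log d},\,k^2/h^2\}$, and put
\[
L:=m\log d+h^2/k .
\]
If $C$ is large enough, then $d$ is large and
\begin{equation}\label{Eq_Param}
m\ge5000\log d,\qquad mL\le2c_0k.
\end{equation}

Fix $\beta>0$. Let $a_1,\dots,a_p$ be the rows of $A$. For $0\le j\le p$, define
\[
Z_j:=\int\prod_{i\le j}\varphi_\beta(\ip{a_i,x})\,\mathrm d\mu(x),\qquad
\mathrm d\mu_j:=Z_j^{-1}\prod_{i\le j}\varphi_\beta(\ip{a_i,x})\,\mathrm d\mu .
\]
Thus $Z_0=1$ and $W_j:=Z_{j+1}/Z_j=\int\varphi_\beta(\ip{a_{j+1},x})\,\mathrm d\mu_j$. We will bound $Z_p$ from below, uniformly in $\beta$.

\emph{Step 1: Gram determinants.} Put $s_j=(d-j)/4$ and $Y_j=Z_j^m\,\E_{\mu_j}e^{s_jD}$. By \eqref{Eq_Replica} and the independence of the rows,
\[
\E Y_j\le\E_\mu\det(\Gamma)^{-(d-g)/2},\qquad g:=\frac{d-j}{2}\ge\frac k2 .
\]
Recall that $\det\Gamma=\prod_l\dist(x_l,\mathrm{span}\{x_1,\dots,x_{l-1}\})^2$. By \eqref{Eq_Param}, Lemma \ref{Le_Dist} applies. Integrating over $x_m,x_{m-1},\dots,x_1$ in turn gives $\E Y_j\le e^{4mL}$. Hence
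\begin{equation}\label{Eq_Bad1}
\PP\big(Y_j>e^{(4m+1)L}\big)\le e^{-L}.
\end{equation}

\emph{Step 2: adding a constraint.} For $j<p$, let
\[
\mathcal G_j:=\{Z_j\ge e^{-L},\ Y_j\le e^{(4m+1)L}\}.
\]
This event depends only on $a_1,\dots,a_j$. On it, $\E_{\mu_j}e^{s_jD}\le e^{6mL}$. Lemma \ref{Le_OneRow} therefore applies with $T=6mL$ and $\theta=24mL/(d-j)\le48c_0$. Conditionally on $a_1,\dots,a_j$, on $\mathcal G_j$ we have
\begin{equation}\label{Eq_Bad2}
\E W_j=1,\qquad \E(W_j-1)^2\le v_j:=\frac{1056\,L}{m(d-j)},\qquad \PP(W_j<1/2)\le e^{-m}.
\end{equation}
By \eqref{Eq_Param}, $\sum_{j<p}v_j\le1056\,L\log d/m\le L/4$.

\emph{Step 3: a negative moment.} Let $\mathcal E_j=\bigcap_{i<j}(\mathcal G_i\cap\{W_i\ge1/2\})$. For every $W>0$,
\[
W^{-1}\mathbf 1_{\{W\ge1/2\}}\le1-(W-1)+2(W-1)^2 .
\]
Together with \eqref{Eq_Bad2}, this gives
\[
\E\big[Z_{j+1}^{-1}\mathbf 1_{\mathcal E_{j+1}}\big]\le(1+2v_j)\,\E\big[Z_j^{-1}\mathbf 1_{\mathcal E_j}\big].
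\]
Thus $\E[Z_j^{-1}\mathbf 1_{\mathcal E_j}]\le e^{L/2}$ for all $j\le p$, and
\begin{equation}\label{Eq_Bad3}
\PP\big(\mathcal E_j\cap\{Z_j<e^{-L}\}\big)\le e^{-L/2}.
\end{equation}
Consider the first index at which one of the bounds on $Z_j$, $Y_j$ or $W_j$ fails. From \eqref{Eq_Bad1}, \eqref{Eq_Bad2} and \eqref{Eq_Bad3},
\[
\PP(Z_p<e^{-L})\le d\,\big(e^{-L}+e^{-m}+e^{-L/2}\big)\le e^{-m/2}.
\]

\emph{Step 4: exact feasibility.} Neither $m$ nor $L$ depends on $\beta$. If $\K=\emptyset$, then $\min_{x\in\X}\norm{Ax}>0$ by compactness, so $Z_p\to0$ as $\beta\to\infty$. Fatou's lemma gives $\PP(\K=\emptyset)\le e^{-m/2}$, which proves (2).
\end{proof}

\begin{rmk}\label{Rmk_Sharp}
Neither term in the condition on $k$ can be omitted.

First, let $\X=\{(x,x')\in\R^{q}\times\R^{q}:\norm x^2=\norm{x'}^2=1/2\}$, for which $h=0$. The space $\M$ has the law of the range of two stacked Gaussian blocks $N_1,N_2\in\R^{q\times(k+2)}$. It misses $\X$ when $N_1\tp N_1-N_2\tp N_2$ is definite. For fixed $k$ and $q\to\infty$, the central limit theorem shows that this has a positive limiting probability. Hence $k\to\infty$ is necessary in general.

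Second, let $\X=\{x\in\R^{d+2}:\norm x=1,\ x_1=\cos\vartheta\}$ with fixed $\vartheta\in(0,\pi/2)$, for which $h=d\cot\vartheta$. Feasibility requires the projection of the first coordinate vector onto $\M$ to have squared norm at least $\cos^2\vartheta$. This squared norm concentrates at $(k+2)/(d+2)$. So the problem is infeasible with high probability once $p/d$ exceeds $\sin^2\vartheta$ by a fixed amount. The condition $h=o(d/\sqrt{\log d})$ for a threshold at $(1-o(1))d$ is therefore optimal up to the factor $\sqrt{\log d}$.
\end{rmk}

\section{Convergence analysis}

Section 4.1 states the algorithm and analyzes one damped step. Section 4.2 proves global convergence.

\subsection{The algorithm and its basic properties}

An iteration bound needs quantitative smoothness, which we measure as follows.

\begin{defin}\label{Def_Regular}
Let $\kappa\ge n$ and $\Lambda\ge1$. A point $x\in\X$ is \emph{$(\kappa,\Lambda)$-regular} if:
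\begin{enumerate}
\item the open ball of radius $1/\kappa$ around $x$ misses $\mathcal S$, and on this ball $\Pi_\X$ is single-valued and $C^3$, with derivatives of orders one to three bounded by $\kappa$;
\item $\norm{\II}_F\le\Lambda d$ at $x$.
\end{enumerate}
\end{defin}

By the Gauss equation, the scalar curvature of $\X$ is $d(d-1)+\norm H^2-\norm{\II}_F^2$. So condition (2) holds with $\Lambda=2$ whenever the scalar curvature is nonnegative and $h\le d$. We fix a Borel set $\mathcal R$ of $(\kappa,\Lambda)$-regular points.

The regularization schedule is
\begin{equation}\label{Eq_Eta}
\eta(\beta):=\frac d\beta-\frac p{1+\beta},\qquad\text{so that}\qquad\frac{d-p}{\beta}\le\eta(\beta)\le\frac d\beta .
\end{equation}
Algorithm \ref{Alg} follows this schedule and then switches to the full steps of \cite{XWTT}. A run that reaches $\mathcal S$ counts as a failure.

\begin{algorithm}[htbp]
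\caption{Alternating projection with scheduled regularization.}\label{Alg}
\begin{algorithmic}[1]
\Require $\X$, $A$, a parameter $\kappa\ge n$, a stepsize $\alpha>0$.
\State Draw $x_0$ from $\mu$, independently of $A$. Set $N=\lceil10\alpha^{-1}\log\kappa\rceil$ and $\beta_i=\kappa^{-2}e^{i\alpha}$.
\For{$i=0,\dots,N-1$}
\State Choose $x_{i+1}\in\Pi_\X\big(x_i-\frac\alpha2\,w(x_i;\eta(\beta_i))\big)$.
\EndFor
\For{$i=N,N+1,\dots$, as long as $Ax_i\ne0$}
\State Choose $x_{i+1}\in\Pi_\X\big(x_i-w(x_i;\norm{Ax_i})\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

For given $A$, $x$ and $\beta$, we write $\eta=\eta(\beta)$ and
\begin{gather*}
y=Ax,\qquad J=A[e_1,\dots,e_d],\qquad G=JJ\tp,\qquad R=(G+\eta I)^{-1},\qquad w=PA\tp Ry,\\
M=J\tp RJ,\qquad\zeta=\tr M=\tr(GR),\qquad\bar\zeta=\frac{p\beta}{1+\beta}.
\end{gather*}
The schedule \eqref{Eq_Eta} says exactly that $\beta\eta=d-\bar\zeta$. Define
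\begin{align}
\xi&:=\sum_a\ip{RAe_a,\,A\,\II(e_a,w)}+\ip{Ry,\,A\,\II[M-I]},\label{Eq_Xi}\\
\delta_\beta(A,x)&:=\tfrac12\Big((\bar\zeta-\zeta)(1+y\tp Ry)-y\tp GR^2y+\xi\Big).\label{Eq_Delta}
\end{align}
The next lemma identifies $\delta_\beta$ as the error made by a damped step in transporting $\rho_\beta$.

\begin{lem}\label{Le_Step}
There is an absolute constant $C_1\ge1$ with the following property. Suppose that $p<d$, $\norm A\le\kappa$, $\kappa^{-2}\le\beta\le2\kappa^8$ and $0<\alpha\le\kappa^{-C_1}$. Put $\Phi_t(x)=\Pi_\X(x-\frac t2w(x;\eta(\beta)))$. Then $\Phi_\alpha$ is injective on $\mathcal R$, and for $x\in\mathcal R$,
\[
\left|\log\frac{\rho_{\beta e^\alpha}(A\Phi_\alpha(x))\,\Jac\Phi_\alpha(x)}{\rho_\beta(Ax)}-\alpha\,\delta_\beta(A,x)\right|\le\kappa^{C_1}\alpha^2,
\]
where $\Jac$ is the Jacobian with respect to volume on $\X$.
\end{lem}

\begin{proof}
In this proof, $\kappa^{O(1)}$ denotes a power of $\kappa$ with an absolute exponent. On the ball of radius $1/\kappa$ around $x\in\mathcal R$, extend $P$ by $P(z)=\mathrm D\Pi_\X(z)$. This matrix is positive semidefinite, because it is the Hessian of the convex function $\frac12\norm z^2-\frac12\dist(z,\X)^2$. Since $\eta\ge\kappa^{-9}$, the extended field $w$ and its derivative are bounded by $\kappa^{O(1)}$.

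On the ball of radius $1/(2\kappa)$, the map $\Phi_\alpha-\Pi_\X$ and its derivative are therefore bounded by $\kappa^{O(1)}\alpha$. Suppose that $\Phi_\alpha(x)=\Phi_\alpha(x')$ with $x'\in\mathcal R$. For large $C_1$, the point $x'$ lies in this ball, and
\[
\norm{x-x'}=\norm{(\Pi_\X-\Phi_\alpha)(x)-(\Pi_\X-\Phi_\alpha)(x')}\le\tfrac12\norm{x-x'}.
\]
Hence $x=x'$.

Let $g(t)=\log\big(\rho_{\beta e^t}(A\Phi_t(x))\Jac\Phi_t(x)\big)$. The first two $t$-derivatives of $\Phi_t(x)$ and of $\mathrm D\Phi_t(x)$ are bounded by $\kappa^{O(1)}$. For large $C_1$ and $0\le t\le\alpha$, the Gram matrix of the vectors $\mathrm D\Phi_t(x)e_a$ stays within $1/2$ of the identity. Thus $|g''|\le\kappa^{O(1)}$ on $[0,\alpha]$. It remains to show that $g'(0)=\delta_\beta(A,x)$.

Since $Aw=GRy=y-\eta Ry$, we have
\begin{equation}\label{Eq_gprime}
2g'(0)=\bar\zeta-\beta\norm y^2+\beta y\tp Aw-\dv w=\bar\zeta-(d-\bar\zeta)\,y\tp Ry-\dv w,
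\end{equation}
where $\dv w=\sum_a\ip{e_a,\partial_aw}$. Now $\partial_a(Ry)=RAe_a-RA(\partial_aP)A\tp Ry$. Using \eqref{Eq_dP}, we find
\[
\dv w=\sum_a\ip{Ry,AB(e_a,e_a)}+\zeta-\sum_a\ip{RAe_a,AB(e_a,w)}-\sum_{a,b}M_{ab}\ip{Ry,AB(e_a,e_b)}.
\]
Substituting $B(e,e')=\II(e,e')-\ip{e,e'}x$ gives
\[
\dv w=\zeta-(d-\zeta)\,y\tp Ry+y\tp GR^2y-\xi .
\]
Inserting this in \eqref{Eq_gprime} yields \eqref{Eq_Delta}.
\end{proof}

Let $\pi_\beta$ be the probability law of $(A,x)$ that has density $\rho_\beta(Ax)$ with respect to the product of the Gaussian law and $\mu$. Under $\pi_\beta$, the point $x$ has law $\mu$. Let $A_\perp$ be the restriction of $A$ to the orthogonal complement of $x$ and the tangent space. Given $x$, the blocks $y$, $J$ and $A_\perp$ are independent. The last two are standard Gaussian, and $y\sim\mathcal N(0,(1+\beta)^{-1}I)$.

The next lemma bounds $\delta_\beta$ under $\pi_\beta$ in terms of
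\[
\omega(\beta):=\frac{\sqrt\beta}{1+\beta}.
\]

\begin{lem}\label{Le_Tail}
For $\varepsilon\in(0,1)$ and $\Lambda\ge1$, there is $K_1=K_1(\varepsilon,\Lambda)$ with the following property. Suppose that
\[
p\le(1-\varepsilon)d,\qquad\log\kappa\le\frac{\varepsilon^2d}{200},\qquad\kappa^{-2}\le\beta\le2\kappa^8,\qquad1+\frac{h^2}d\le u\le\frac{\varepsilon^2d}{32}.
\]
Then, outside a set of $\pi_\beta$-measure at most $\mu(\X\setminus\mathcal R)+10e^{-u}$,
\begin{equation}\label{Eq_Good}
x\in\mathcal R,\qquad\sigma_{\min}(J)\ge\frac{\varepsilon\sqrt d}4,\qquad\norm y^2\le\frac{4d}{1+\beta},\qquad|\delta_\beta(A,x)|\le K_1\omega(\beta)u.
\end{equation}
\end{lem}

\begin{proof}
Condition on $x\in\mathcal R$. Write $\omega=\omega(\beta)$ and $\sigma_*=\varepsilon\sqrt d/4$. The symbol $\lesssim$ hides constants that depend only on $\varepsilon$ and $\Lambda$. The hypotheses imply
\begin{equation}\label{Eq_Small}
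d\,e^{-\varepsilon^2d/32}\le\kappa^{-5}\le\omega .
\end{equation}
By (C2), each of the second and third bounds in \eqref{Eq_Good} fails with probability at most $e^{-\varepsilon^2d/32}\le e^{-u}$. When $\sigma_{\min}(J)\ge\sigma_*$, \eqref{Eq_Eta} gives $\norm R\lesssim\beta/(d(1+\beta))$. When both bounds hold, it follows that
\begin{equation}\label{Eq_Sizes}
\norm w^2=y\tp GR^2y\le y\tp Ry\lesssim\omega^2,\qquad\norm{Ry}\lesssim\frac\omega{\sqrt d},\qquad\norm{RJ}\lesssim\frac1{\sqrt d}.
\end{equation}

\emph{The term $\xi$.} Given $y$ and $J$, the variable $\xi$ is linear in $A_\perp$. It is a centered Gaussian with standard deviation at most
\begin{equation}\label{Eq_SD}
\norm{RJ}\,\norm{\II(\cdot,w)}_F+\norm{Ry}\,\norm{\II[M-I]}.
\end{equation}
Replace $J$ by $JO$, where $O$ is independent and uniform on $\mathrm{SO}(d)$. This preserves the law of $J$ and leaves $y$ and $G$ unchanged. In tangent coordinates, it replaces $w$ by $O\tp w$ and $M$ by $O\tp MO$.

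The map $O\mapsto\II(\cdot,O\tp w)$ has mean zero, and the squared Lipschitz constants of its coordinates sum to at most $\norm w^2\norm{\II}_F^2$. The map $O\mapsto\II[O\tp MO-I]$ has mean $(\zeta/d-1)H$, of norm at most $h$. Since $\norm M\le1$, the corresponding sum for this map is at most $4\norm{\II}_F^2$. By (C3), with probability at least $1-4e^{-u}$,
\[
\norm{\II(\cdot,w)}_F\lesssim\sqrt{du}\,\norm w,\qquad\norm{\II[M-I]}\lesssim h+\sqrt{du}\lesssim\sqrt{du}.
\]
With \eqref{Eq_Sizes}, these bounds make \eqref{Eq_SD} at most a constant times $\omega\sqrt u$. Hence $|\xi|\lesssim\omega u$ outside a further event of probability $2e^{-u}$.

\emph{The term $\zeta-\bar\zeta$.} We have $\zeta=\sum_jf(\sigma_j(J))$ with $f(\sigma)=\sigma^2/(\sigma^2+\eta)$. Put $\tilde\zeta=\sum_jf(\max\{\sigma_j(J),\sigma_*\})$. The vector of singular values is $1$-Lipschitz in $J$, and $f'(\sigma)\le\min\{\eta^{-1/2},2\eta\sigma^{-3}\}$. So the Lipschitz constant of $\tilde\zeta$ is at most
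\[
\sqrt p\,\min\{\eta^{-1/2},2\eta\sigma_*^{-3}\}\lesssim\min\{\sqrt\beta,1/\beta\}\lesssim\omega .
\]
By (C1), $|\tilde\zeta-\E\tilde\zeta|\lesssim\omega\sqrt u$ with probability at least $1-2e^{-u}$. Since $\zeta=\tilde\zeta$ when $\sigma_{\min}(J)\ge\sigma_*$, (C1) and \eqref{Eq_Small} also give $\E|\zeta-\E\tilde\zeta|\lesssim\omega$.

To locate the mean, apply Gaussian integration by parts to $\zeta=\sum_{j,a}J_{ja}(RJ)_{ja}$. This gives
\[
\E\zeta=\E\big[(d-\zeta)\tr R-\tr(GR^2)\big].
\]
We have $\eta\tr R=p-\zeta$, and \eqref{Eq_Eta} gives $\eta\bar\zeta=(d-\bar\zeta)(p-\bar\zeta)$. Therefore
\[
\E\big[(\zeta-\bar\zeta)\Theta\big]=-\frac{\eta\,\E\tr(GR^2)}{\eta+2d},\qquad\Theta:=\frac{\eta+d+p-\zeta-\bar\zeta}{\eta+2d}\in\Big[\frac\varepsilon2,1\Big].
\]
Here $\eta\tr(GR^2)\le p\eta\norm R\le p$ always, and $p\eta\norm R\lesssim d/(1+\beta)$ when $\sigma_{\min}(J)\ge\sigma_*$. Also $\eta+2d\ge\varepsilon d(1+\beta)/\beta$. With \eqref{Eq_Small}, we get $|\E[(\zeta-\bar\zeta)\Theta]|\lesssim\omega$. Hence
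\[
\tfrac\varepsilon2\,|\E\tilde\zeta-\bar\zeta|\le\big|\E[(\zeta-\bar\zeta)\Theta]\big|+\E|\zeta-\E\tilde\zeta|\lesssim\omega .
\]
Thus $|\zeta-\bar\zeta|\lesssim\omega\sqrt u$ outside the exceptional events. These events have total probability at most $10e^{-u}$, and \eqref{Eq_Delta} gives the claim.
\end{proof}

\subsection{Global and quadratic convergence}

Lemma \ref{Le_Tail} concerns the auxiliary law $\pi_\beta$. Lemma \ref{Le_Step} lets us transfer it to the iterates. Put $C_0=C_1+1$.

\begin{theo}\label{Theo_Global}
For every $\varepsilon\in(0,1)$ and $\Lambda\ge1$, there is $K=K(\varepsilon,\Lambda)$ with the following property. Suppose Assumption \ref{Assumption} holds, $\kappa\ge n$, and
\[
p\le(1-\varepsilon)d,\qquad h\le d/K,\qquad\log\kappa\le d/K.
\]
Run Algorithm \ref{Alg} with $\alpha=\kappa^{-C_0}$, so that $N<\kappa^{C_0+1}$. Then, with probability at least
\[
1-\kappa^{-1}-\kappa^Ke^{Kh^2/d}\,\mu(\X\setminus\mathcal R),
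\]
the iterates terminate at, or converge Q-quadratically to, a point $x^*\in\K$ at which $AP(x^*)$ has full row rank. On the same event, $\norm{Ax_{N+l}}\le\kappa^{-2^l}$ for every iterate with $l\ge0$.
\end{theo}

\begin{proof}
Taking $K$ large forces $d$ and $\kappa$ to be large. Note that $\kappa^8\le\beta_N\le2\kappa^8$ and $N+1\le\kappa^{C_0+1}$. Define
\[
u_0=1+\frac{h^2}d+(C_0+3)\log\kappa,\qquad u_{i+1}=\big(1+\alpha K_1\omega(\beta_i)\big)u_i+\kappa^{C_1}\alpha^2 .
\]
The function $t\mapsto\omega(e^t)$ is unimodal, with maximum $1/2$ and integral $\pi$. Hence $\sum_i\alpha\,\omega(\beta_i)\le4$. Also $N\kappa^{C_1}\alpha^2\le1$. For large $K$, it follows that
\begin{equation}\label{Eq_ui}
u_i\le e^{4K_1}(u_0+1)\le\min\Big\{\frac{\varepsilon^2d}{32},\ K\Big(\log\kappa+\frac{h^2}d\Big)\Big\}\qquad(0\le i\le N).
\end{equation}

\emph{The damped phase.} Call the index $i$ good if $(A,x_i)$ satisfies \eqref{Eq_Good} with $\beta=\beta_i$ and $u=u_i$. Let $\nu_i$ be the law of $(A,x_i)$, restricted without renormalization to the event that $\norm A\le\kappa$ and all indices before $i$ are good. We claim that
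\begin{equation}\label{Eq_Domination}
\nu_i\le\kappa^{-(C_0+3)}e^{u_i}\,\pi_{\beta_i}\qquad(0\le i\le N).
\end{equation}
For $i=0$, this holds because $\rho_{\beta_0}(Ax)\ge e^{-1/2}$ when $\norm A\le\kappa$.

Suppose it holds for some $i<N$. For fixed $A$, the measure $\nu_{i+1}$ is the image of the good part of $\nu_i$ under the injective map $\Phi_\alpha$ of Lemma \ref{Le_Step}. By change of variables, its density at $(A,\Phi_\alpha(x))$ with respect to the product law is at most
\[
\kappa^{-(C_0+3)}e^{u_i}\frac{\rho_{\beta_i}(Ax)}{\Jac\Phi_\alpha(x)}
\le\kappa^{-(C_0+3)}e^{u_i-\alpha\delta_{\beta_i}(A,x)+\kappa^{C_1}\alpha^2}\rho_{\beta_{i+1}}(A\Phi_\alpha(x)).
\]
The last bound in \eqref{Eq_Good} shows that the exponent on the right is at most $u_{i+1}$. This proves \eqref{Eq_Domination}.

By \eqref{Eq_Domination} and Lemma \ref{Le_Tail}, the probability that $\norm A\le\kappa$ and $i$ is the first bad index is at most
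\[
\kappa^{-(C_0+3)}\big(e^{u_i}\mu(\X\setminus\mathcal R)+10\big).
\]
By (C2), $\PP(\norm A>\kappa)\le e^{-\kappa^2/8}$. Sum over $0\le i\le N$ and use \eqref{Eq_ui}. With the probability stated in the theorem, $\norm A\le\kappa$ and all these indices are good. In particular,
\[
x_N\in\mathcal R,\qquad\sigma_{\min}(AP(x_N))\ge2,\qquad\norm{Ax_N}\le2\sqrt d\,\kappa^{-4}\le\kappa^{-3}.
\]

\emph{The full steps.} What remains is a quantitative form of the local argument in \cite{XWTT}. Let $z\in\X$ satisfy $\norm{z-x_N}\le\kappa^{-2}$ and $0<\norm{Az}\le\kappa^{-3}$. Then $\norm{A(P(z)-P(x_N))}\le1$, so $\sigma_{\min}(AP(z))\ge1$. The step $w=w(z;\norm{Az})$ therefore satisfies
\[
\norm w\le\norm{Az},\qquad\norm{A(z-w)}\le\norm{Az}^2 .
\]
Since $w$ is tangent at $z$, the point $z_+=\Pi_\X(z-w)$ lies within $\kappa\norm w^2/2$ of $z-w$. Hence
\[
\norm{Az_+}\le\kappa^2\norm{Az}^2,\qquad\norm{z_+-z}\le2\norm{Az}.
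\]
By induction, $\kappa^2\norm{Ax_{N+l}}\le\kappa^{-2^l}$, and the iterates stay within $4\kappa^{-3}$ of $x_N$. They reach or converge to a point $x^*\in\K$ with $\sigma_{\min}(AP(x^*))\ge1$. Finally, for $i\ge N$,
\[
\norm{x_{i+1}-x^*}\le4\norm{Ax_{i+1}}\le4\kappa^2\norm{Ax_i}^2\le4\kappa^4\norm{x_i-x^*}^2.\qedhere
\]
\end{proof}

\section{Sets with small mean curvature}

Table \ref{Table} lists sets that satisfy Assumption \ref{Assumption}, each scaled to lie in the unit sphere. We verify the entries below, together with regularity for the first four.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l|l|l}
\hline
\textbf{Set $\X$}&\textbf{Dimension $d$}&\textbf{$h$}\\\hline
$n_1\times n_2$ matrices of rank at most $r<n_2\le n_1$&$r(n_1+n_2-r)-1$&$0$\\
$n_1\times r$ matrices with orthonormal columns&$n_1r-r(r+1)/2$&$0$\\
$n_1\times r$ matrices with unit columns&$(n_1-1)r$&$0$\\
Orthogonal projectors of rank $r\le n_1/2$ on $\R^{n_1}$&$r(n_1-r)$&$r\sqrt d$\\
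Rank-one tensors in $\R^{n_1}\otimes\dots\otimes\R^{n_q}$&$\sum_i(n_i-1)$&$0$\\
Complex algebraic cones of pure complex dimension $q$&$2q-1$&$0$\\\hline
\end{tabular}
\caption{Nonconvex sets with their dimensions and mean curvature bounds. In the last row, the constraints are real-linear.}\label{Table}
\end{table}

\begin{example}[Low-rank variety]
The minimality of this set is known \cite{BCH,Kozhasov}; we recall the computation because we also need $\norm\II_F$. The matrices of rank below $r$ have codimension $n_1+n_2-2r+1\ge3$ in the variety, and we take them as $\mathcal S$.

Let $x=\sum_{a\le r}\sigma_au_av_a\tp$, and complete the singular vectors to orthonormal bases. The matrices $u_iv_j\tp$ with $\min\{i,j\}\le r$ form an orthonormal tangent basis of the cone over $\X$. By the Schur complement formula, the only nonzero values of its second fundamental form on this basis are
\[
\II(u_iv_a\tp,u_av_j\tp)=\sigma_a^{-1}u_iv_j\tp\qquad(a\le r<i,j)
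\]
and their symmetric counterparts. The radial direction contributes nothing. Hence $h=0$ and $\norm\II_F^2=2(n_1-r)(n_2-r)\sum_a\sigma_a^{-2}$.

In singular value coordinates, the volume element of the cone is proportional to
\[
\prod_a\sigma_a^{n_1+n_2-2r}\prod_{a<b}|\sigma_a^2-\sigma_b^2|.
\]
So a sample from $\mu$ has independent uniform singular frames, and its singular values are those of $Y/\norm Y_F$ for a standard Gaussian $Y\in\R^{r\times(n_1+n_2-r)}$.

Suppose that $r\le n_2/2$. By (C2), the set $\mathcal R=\{\sigma_r^2\ge1/(50r)\}$ satisfies $\mu(\X\setminus\mathcal R)\le2e^{-cn_1}$ for an absolute $c>0$. On $\mathcal R$, we have $\norm\II_F\le10d$. The projection is the normalized truncated singular value decomposition. By the spectral gap, it extends to a bounded holomorphic map on a complex ball of radius $n^{-O(1)}$ around each point of $\mathcal R$. Cauchy's estimates give regularity with $\kappa=n^{O(1)}$ and $\Lambda=10$.
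\end{example}

\begin{example}[Stiefel manifold and orthogonal group]
Before scaling, the normals at $U$ are $US$ with $S$ symmetric, and $B(e,e)=-Ue\tp e$. Let $s_1,\dots,s_r$ be the eigenvalues of $S$. The form $\ip{US,B(\cdot,\cdot)}$ has eigenvalues $-(s_i+s_j)/2$ for $i<j$, and $-s_i$ with multiplicity $n_1-r$.

The trace of this form is a multiple of $\tr S$, which vanishes for normals orthogonal to $U$. Thus $h=0$. Its squared Frobenius norm is at most $n_1\norm S_F^2$. Summing over a normal basis and scaling the manifold by $r^{-1/2}$ gives $\norm\II_F^2\le n_1r^3\le16d^2$.
\end{example}

\begin{example}[Positive semidefinite matrices]
Let $\X$ consist of the matrices $UU\tp/\sqrt r$ with $U\tp U=I_r$. Before scaling, a tangent vector has the form $e=U_\perp EU\tp+UE\tp U_\perp\tp$, and
\[
B(e,e)=2\big(U_\perp EE\tp U_\perp\tp-UE\tp EU\tp\big).
\]
Taking the trace, scaling, and removing the radial part gives $H=r^{3/2}U_\perp U_\perp\tp$. Thus $h=r\sqrt d\le d$. The induced metric is the standard Grassmannian metric, which has nonnegative curvature, so $\norm\II_F\le2d$.
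\end{example}

For matrices with unit columns, $\X$ is a product of spheres of equal radius and dimension. Its mean curvature in $\R^n$ is radial and its scalar curvature is nonnegative, so $h=0$ and $\norm\II_F\le d$. For rank-one tensors, rotating one factor at a time gives great circles tangent to an orthonormal basis, so $h=0$. Complex algebraic cones are minimal because their second fundamental form is complex bilinear, and their singular sets have real codimension at least two.

For the sets in rows two to four, $\Pi_\X$ is given, up to scaling, by the polar factor, column normalization and a spectral projector, respectively. Cauchy's estimates again show that every point is regular with $\kappa=n^{O(1)}$ and $\Lambda=4$. These three sets are orbits of groups of orthogonal maps. Since the law of $A$ is invariant under such maps, any fixed initial point may replace the random one.

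The two theorems now give the following statements, among others.

\begin{coro}
There is an absolute constant $C$ such that each of the following holds with probability tending to one as $n_1\to\infty$.
\begin{enumerate}
\item Let $r<n_2\le n_1$. A system of at most $r(n_1+n_2-r)-C\log^3n_1$ Gaussian linear equations on $\R^{n_1\times n_2}$, with any fixed right-hand side, has a nonzero solution of rank at most $r$.
\item A random subspace of $\R^{n_1\times n_1}$ of codimension at most $n_1(n_1-1)/2-C\log^3n_1$ contains an orthogonal matrix. For fixed $\varepsilon>0$ and codimension at most $(1-\varepsilon)n_1(n_1-1)/2$, Algorithm \ref{Alg} converges to a scaled orthogonal matrix in the subspace, quadratically after polynomially many steps.
\item If $p/n_1\to\infty$ and $p/n_1^2\to0$, a random subspace of codimension $p$ in the symmetric $n_1\times n_1$ matrices contains a positive semidefinite matrix of rank $(1+o(1))p/n_1$. Algorithm \ref{Alg} converges to one in the same sense.
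\end{enumerate}
\end{coro}

\begin{proof}
Statement (1) follows from Theorem \ref{Theo_Threshold} and the reduction of affine constraints in Section 1. Statement (2) follows from Theorems \ref{Theo_Threshold} and \ref{Theo_Global}. For (3), fix $\varepsilon\in(0,1/4)$ and use projectors of rank $r=\lceil(1+2\varepsilon)p/n_1\rceil$. For large $n_1$, we have $p\le(1-\varepsilon)d$ and $h/d=\sqrt{r/(n_1-r)}\to0$. Theorem \ref{Theo_Global} applies with $\mathcal R=\X$. Now let $\varepsilon$ tend to zero sufficiently slowly.
\end{proof}

The rank in (3) is optimal to first order by dimension counting. For comparison, the worst-case bound of Barvinok and Pataki \cite{Barvinok,Pataki} is about $\sqrt{2p}$.

\section{Conclusion}

A bound on the mean curvature alone is enough to place the feasibility threshold of a nonconvex set at its dimension. For minimal sets, the transition occurs within $O(\log^3d)$ constraints. Under the regularity bounds of Section 4, a scheduled form of the alternating projection scheme of \cite{XWTT} converges from a random start up to any fixed fraction of that threshold.

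Two gaps remain. We do not know whether $d-p\to\infty$ alone implies feasibility with high probability for all minimal sets. Also, the algorithmic guarantee stops at $p=(1-\varepsilon)d$, and its polynomial iteration bound is not optimized. It does not account for the very small iteration counts reported in \cite{XWTT}.

\end{document}
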